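\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Disc}{\mathbb D}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\im}{im}
\title{Morse Theory of Equilateral Small Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 52A40; Secondary 52C25, 58E05, 05A16}
\keywords{Small polygons, equilateral polygons, maximal perimeter, topological Morse functions, Betti numbers}
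\begin{document}

\begin{abstract}
We prove that the perimeter is a topological Morse function on the space of strictly convex equilateral $n$-gons of unit diameter, $n\geq5$. Its critical points are the polygons with a strictly positive multiplier balance. They are characterised by a projective condition, and one with $m$ diameters has $\max(n-2-m,0)$ ascending directions. For strictly convex polygons, the local maximality criterion of Ayala Hoffmann and Ayala Coppola is the case of index zero. The theorem also holds for sides in any prescribed proportions, provided none exceeds $1/\pi$ of the perimeter.

As an application, for $3\leq k\leq n/2$ the equilateral polygons with perimeter at least an explicit level, about $k\pi^3/(4n^3)$ below Reinhardt's bound, form a $(k-3)$-connected space. This is sharp for large $n$ and $k\leq(\frac12-\varepsilon)n$: the mod $2$ Betti number in degree $k-2$ is $2^{n-2k}\binom{n-k}{k}$ up to a polynomial factor. In the same range we count the critical polygons of each index. The total number of labelled critical polygons is asymptotic to $\sqrt2\,\pi^2(1+\sqrt2)^{n-2}/(64n)$.
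\end{abstract}
\maketitle

\section{Introduction}

How much perimeter must be given up to deform one convex equilateral polygon of unit diameter into another? A polygon of diameter at most one is called small, and Reinhardt~\cite{reinhardt} bounded the perimeter of a convex small $n$-gon by
\[
L_n=2n\sin\frac{\pi}{2n}.
\]
Equilateral polygons attain the bound unless $n$ is a power of two. Vincze~\cite{vincze} showed that every vertex of an optimal equilateral polygon is the end of a diameter, and Audet, Hansen, Messine and Perron~\cite{ahmp} found the optimal equilateral octagon. For larger powers of two, Mossinghoff~\cite{mossinghoff} came within $O(n^{-4})$ of $L_n$. Bingane and Audet~\cite{ba} improved his construction with a family $A_n$ and two further polygons $Z_{32}$ and $Z_{64}$. For the problem without the equilateral restriction, see Mulansky and Potschka~\cite{mp} and Guo and Luo~\cite{gl}.

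Our starting point is the local theory of Ayala Hoffmann and Ayala Coppola~\cite{aa}. They proved that a multiplier balance with strictly positive diameter multipliers, together with infinitesimal rigidity, implies strict local maximality. They verified both hypotheses by interval arithmetic for $A_{16}$, $A_{32}$, $A_{64}$, $Z_{32}$ and $Z_{64}$, and so found local maximisers that are not global.

We determine the local behaviour of the perimeter at every strictly convex equilateral polygon with $n\geq5$ sides. Polygons are labelled, and are taken modulo orientation preserving motions. Call a polygon critical if it has a strictly positive balance. Theorem~\ref{thm:morse} says that near a noncritical polygon the diameter, for fixed side length, is a coordinate of a topological chart. Near a critical polygon with $m$ diameters it has the form
\[
\text{constant}+|x|^2-|y|^2,\qquad y\in\R^{\max(n-2-m,\,0)}.
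\]
No rigidity or nondegeneracy is assumed. In particular the criterion of \cite{aa} is also necessary, and its rank condition reduces to counting diameters. The multipliers can be eliminated too: a polygon is critical exactly when its diameters are its chords of contact as seen from some line (Proposition~\ref{prop:horizon}). These results hold for any prescribed side lengths that are at most $1/\pi$ of the perimeter.

We then turn to the global picture for equal sides. For $2\leq k\leq n/2$ let $L_{n,k}=n\ell$, where $\ell\in(0,1)$ solves
\begin{equation}\label{eq:level}
(n-2k)\arcsin\frac\ell2+k\arcsin\ell=\frac\pi2 .
\end{equation}
Taylor expansion gives $L_n-L_{n,k}=\frac{k\pi^3}{4n^3}(1+O(n^{-2}))$. Let $X_{n,k}$ be the space of strictly convex equilateral $n$-gons with unit diameter and perimeter at least $L_{n,k}$. Theorem~\ref{thm:topology} shows that $X_{n,k}$ is $(k-3)$-connected for $k\geq3$. With $k=3$, any two local maximisers are joined by a path that stays within about $3\pi^3/(4n^3)$ of Reinhardt's bound. On the other hand, for fixed $\varepsilon>0$, large $n$ and $2\leq k\leq(\frac12-\varepsilon)n$,
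\[
c_\varepsilon n^{-5}\,W_{n,k}\leq\dim H_{k-2}(X_{n,k};\Z_2)\leq2W_{n,k},
\qquad W_{n,k}=2^{n-2k}\binom{n-k}{k}.
\]
In the same range, Theorem~\ref{thm:count} gives an asymptotic formula for the number of critical polygons with $n-k$ diameters. Their total number has order $(1+\sqrt2)^n/n$, and almost all are saddles of index about $(2-\sqrt2)n/4$. No proof uses a computer. We do not determine the global maximum for powers of two, and we do not treat nonconvex polygons, to which the sufficient condition of \cite{aa} also applies.

Several ideas come from elsewhere. The model for Theorem~\ref{thm:morse} is the passage from Voronoi's criterion for extreme lattices to the Morse theory of Ash~\cite{ash} and Akrout~\cite{akrout}. The concavity we need is Connelly's theorem on stressed convex polygons~\cite{connelly}. Connelly and Whiteley~\cite{cw} proved that a rigid convex polygon of bars with interior cables is infinitesimally rigid, which is close to the converse in index zero. Our description of balances by convex functions is a form of Maxwell's lifting. The words of Section~\ref{sec:words} extend the sign codes of \cite{reinhardt,mp,gl} by a third letter. Katz~\cite{katz} studied extrema of the diameter on subsets of spheres, and the Morse theory of area on polygon spaces is treated in \cite{paninaarea}.

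Section~2 describes the configuration space and the combinatorics of diameters. Section~3 proves the local theorem, and Section~4 derives the cell structure. Section~5 parametrises the relevant equilateral polygons and gives examples, including every $A_n$. Section~6 counts the critical polygons, and Section~7 treats the spaces $X_{n,k}$.

\section{Configuration Space and Chains of Diameters}

Throughout, $n\geq5$ and vertex indices are read modulo $n$. Fix positive lengths $\ell_0,\dots,\ell_{n-1}$ with
\begin{equation}\label{eq:lengths}
\pi\max_i\ell_i\leq\sum_i\ell_i .
\end{equation}
Equal lengths satisfy this condition.

\begin{definition}
Let $\M$ be the space of strictly convex polygons $p=(p_0,\dots,p_{n-1})$, labelled anticlockwise, with $|p_{i+1}-p_i|=\ell_i$, modulo orientation preserving motions. Write $\tau_i\in(0,\pi)$ for the turning angle at $p_i$ and $f_e$ for the length of a chord $e$. Set
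\[
D=\max_ef_e,\qquad E(p)=\{e:f_e(p)=D(p)\},\qquad L=\frac1D\sum_i\ell_i .
\]
The members of $E(p)$ are the \emph{diameters} of $p$.
\end{definition}

Thus $L$ is the perimeter after rescaling to unit diameter, and maximising $L$ means minimising $D$. Since $L<\pi$, condition \eqref{eq:lengths} ensures that no side is a diameter.

The space $\M$ is a smooth manifold homeomorphic to $\R^{n-3}$ \cite{km}; see also \cite[Lemma~1.2]{panina}. Indeed, take $n$ distinct points of the unit circle with weights $\ell_i$, each less than half the total. A M\"obius automorphism of the disc, unique up to rotation, moves their barycentre to the origin. So the side directions identify $\M$ with the cyclically ordered $n$-tuples modulo $\mathrm{PSL}_2(\R)$, which form an open simplex.

If the $i$th side turns with angular velocity $\omega_i$, closure requires $\sum\omega_i(p_{i+1}-p_i)=0$. In terms of $\xi_i=d\tau_i=\omega_i-\omega_{i-1}$, the tangent space is
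\[
T_p\M=\Bigl\{\xi\in\R^n:\ \sum\xi_i=0,\ \sum\xi_ip_i=0\Bigr\}.
\]
Covectors are therefore functions on the vertices, modulo restrictions of affine functions. Let $e$ run from $p_a$ to $p_b$, $a<b$, and let $g_e$ be the signed distance to its line, positive on the left. Summation by parts gives
\begin{equation}\label{eq:df}
df_e(\xi)=-\sum_{a\leq i<b}\omega_i\bigl(g_e(p_{i+1})-g_e(p_i)\bigr)
=\sum_{a<i<b}\xi_ig_e(p_i)=-\frac12\sum_i\xi_i|g_e(p_i)| .
\end{equation}

\begin{definition}
A \emph{relation} at $p$ is a family of real numbers $(\lambda_e)_{e\in E(p)}$ with $\sum\lambda_e\,df_e=0$. A \emph{balance} is a nonzero relation with all $\lambda_e\geq0$. The polygon is \emph{critical} if it has a balance with all $\lambda_e>0$.
\end{definition}

By \eqref{eq:df}, $\lambda$ is a relation if and only if there is an affine function $A$ such that
\begin{equation}\label{eq:lift}
\Phi:=\sum_e\lambda_e|g_e|\quad\text{agrees with $A$ at every vertex.}
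\end{equation}

Any two diameters meet. Let $F$ be a set of $m$ pairwise meeting diagonals. List their orientations $e_r$, $r\in\Z$, by increasing direction, so that $e_{r+m}$ is the reverse of $e_r$. The rays extending the $e_r$ are disjoint outside the polygon, so their heads go once round it anticlockwise in $2m$ steps. Suppose that $F$ is \emph{spanning}, meaning that every vertex is an end of one of its chords. Then the \emph{step} from $e_r$ to $e_{r+1}$ advances the head by one vertex, or the tail by one vertex, or both. We denote these steps by $+$, $-$ and $0$, and call the sequence $(e_r)$ a \emph{chain}.

\begin{definition}
A step $0$ is a \emph{gap}, and the other steps are \emph{single}. Two consecutive single steps of opposite sign form a \emph{switch}. The \emph{hinge} of a gap or switch is the point of the projective plane where the lines of its two sides meet.
\end{definition}

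Each side is traversed exactly once in $m$ consecutive steps, so a chain with $k$ gaps has $m=n-k$. Different gaps have different hinges, because no point lies on three side lines. For $\lambda$ supported in $F$, put $B_r=\sum_{r-m<s\leq r}\lambda_{e_s}g_{e_s}$. The heads of $e_r$ and $e_{r+1}$ lie weakly to the left of each $e_s$ in this sum, and their tails weakly to the right. Hence
\begin{equation}\label{eq:B}
B_r=\Phi\ \text{ at these heads},\qquad B_r=-\Phi\ \text{ at these tails},\qquad B_r-B_{r-1}=2\lambda_{e_r}g_{e_r}.
\end{equation}

\begin{lemma}\label{lem:rank}
Let $F$ be the support of a balance. Then $F$ is spanning, the function $A$ in \eqref{eq:lift} is positive on the polygon, and the covectors $df_e$, $e\in F$, have rank $\min(n-3,|F|-1)$.
\end{lemma}

\begin{proof}
The convex function $\Phi-A$ is affine on each side, so it vanishes on the boundary. It is not affine across a chord of $F$, so it is negative in the interior. If no chord of $F$ ended at $p_i$, it would be affine near $p_i$ and zero on two sides, hence zero near $p_i$. Thus $F$ is spanning. A chord of $F$ ending at $p_{i+1}$ misses $p_i$, so $A(p_i)=\Phi(p_i)>0$.

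Now consider any relation supported in $F$, with its affine function $A$. The ends of $e_r$ and $e_{r+1}$ include three noncollinear points. By \eqref{eq:B}, $A$ determines every $B_r$, and hence the relation. At a gap, $A-B_r$ vanishes on one side line and $A+B_r$ on the other. So $A$, viewed as a linear form in homogeneous coordinates, vanishes at the hinge. If there are $k$ gaps, these relations therefore form a space of dimension at most $3-\min(k,2)$. Since $|F|=n-k$, the rank is at least $\min(n-3,|F|-1)$. The opposite inequality is clear.
\end{proof}

\section{First Order Criteria and the Morse Index}

\subsection{A projective criterion}

\begin{definition}
Let $\Lambda$ be a projective line disjoint from the polygon. Through a point of $\Lambda$ lying on no side line pass two supporting lines. The chord joining the two vertices they touch is a \emph{contact chord} of $\Lambda$. We call $\Lambda$ a \emph{horizon} if its contact chords are exactly the diameters.
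\end{definition}

\begin{proposition}\label{prop:horizon}
A polygon $p\in\M$ is critical if and only if it has a horizon.
\end{proposition}

\begin{proof}
Let $A$ be affine and positive on the polygon. By Lemma~\ref{lem:rank}, it suffices to show that \eqref{eq:lift} has a strictly positive solution exactly when $\{A=0\}$ is a horizon. Put the origin inside the polygon and apply $x\mapsto x/A(x)$. This map preserves convexity and incidence, and turns $g_e/A$ into an affine function. So we may assume that $A=1$ and that $\Lambda$ is the line at infinity. We continue to write $E$ for the image of $E(p)$.

Suppose that \eqref{eq:lift} holds with $\lambda>0$. Every $B$ on the segment $[B_{r-1},B_r]$ satisfies $|B|\leq\Phi\leq1$ on the polygon, and equals $-1$ and $1$ at the ends of $e_r$. The direction of $\nabla B$ varies along this segment, so $e_r$ is a contact chord. Since $B_{r+m}=-B_r$, these gradients take every direction, and there are no other contact chords.

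Conversely, suppose that $E$ is the set of contact chords. For a unit vector $\nu$, let $B_\nu$ be the affine function with gradient in the direction $\nu$ and range $[-1,1]$ on the polygon. As $\nu$ turns anticlockwise through the interval belonging to an oriented contact chord $e$, the function $B_\nu$ changes by $2\lambda_eg_e$ with $\lambda_e>0$. This number does not depend on the orientation of $e$. Let $\nu$ be the outer normal of a side at $p_i$. Turning from $-\nu$ to $\nu$, we meet each contact chord once, with $p_i$ weakly on its left. Hence
\[
2=B_\nu(p_i)-B_{-\nu}(p_i)=2\sum_e\lambda_e|g_e(p_i)| .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:test}
Let $E(p)$ be spanning and let $A$ be affine and positive on the polygon. The line $\{A=0\}$ is a horizon if and only if it contains the hinge of every gap and $A$ is positive at the hinge of every switch.
\end{lemma}

\begin{proof}
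Apply $x\mapsto x/A(x)$ as before, and reverse the sides traversed by the tail. By rotating a pair of parallel supporting lines, we see that the chain consists of the contact chords exactly when two conditions hold. The sides of each gap must be parallel, and the side directions must increase strictly from each step to the next.

The second condition follows from convexity when both steps move the head or both move the tail. The remaining case is a switch. Its two side vectors point to the left of the middle chord, so their order is the sign of their determinant. In the original polygon this sign is positive, because the middle chord is a diameter. If $h$ is the hinge, the projective map acts on both vectors, up to positive factors, by $s\mapsto A(h)s-\langle\nabla A,s\rangle h$. This linear map has determinant $A(h)A(0)$.
\end{proof}

\subsection{Concavity}
We use the following result of Connelly~\cite[Theorem~5]{connelly}. Suppose that a strictly convex polygon carries symmetric weights $\omega_{ij}$, positive on the sides and nonpositive on the diagonals, with $\sum_j\omega_{ij}(p_j-p_i)=0$ for all $i$. Then $\Omega(q)=\sum_{i<j}\omega_{ij}|q_i-q_j|^2$ is nonnegative, and vanishes exactly when $q$ is an affine image of $p$.

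\begin{lemma}\label{lem:concave}
Let $\lambda$ be a balance at $p$. Then $\sum\lambda_ef_e$ has negative definite Hessian at $p$. Moreover, two critical polygons with the same labelled set of diameters coincide.
\end{lemma}

\begin{proof}
Since $\lambda$ is a relation and the diameters have equal length, the weights $-\lambda_e$ extend to equilibrium weights by suitable values on the sides. The support of $\lambda$ is spanning, so at each vertex $\sum_j\lambda_{ij}(p_j-p_i)$ lies in the open cone of the two sides. The side weights are therefore positive, and Connelly's theorem applies. For $q\in\M$,
\begin{equation}\label{eq:energy}
\sum\lambda_ef_e(q)^2=\sum\lambda_ef_e(p)^2-\Omega(q),\qquad\Omega(q)=\Omega(q-p).
\end{equation}
As $n\geq5$, there are three pairwise nonparallel sides. An affine map preserving their lengths is an isometry, and an affine velocity field preserving them to first order is an infinitesimal motion. So $\sum\lambda_ef_e^2$ has negative definite Hessian. This Hessian is $2D(p)$ times that of $\sum\lambda_ef_e$, plus $2\sum\lambda_e\,df_e^2$, which proves the first claim.

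If $q\neq p$ and $E(q)=E(p)$, then \eqref{eq:energy} gives $D(q)<D(p)$. If both were critical, the reverse inequality would hold as well.
\end{proof}

\subsection{The local normal form}
A \emph{descent field} on an open subset of $\M$ is a smooth vector field $V$ that vanishes at critical polygons and satisfies $df_e(V)<0$ for all $e\in E(q)$ at every other polygon $q$. The diameter decreases strictly along its nonconstant orbits.

\begin{theorem}\label{thm:morse}
Let $n\geq5$, assume \eqref{eq:lengths}, and let $p\in\M$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $p$ is not critical, then $D$ is one of the coordinates of a topological chart at $p$.
\item If $p$ is critical, there is a topological chart centred at $p$ in which
\[
D=D(p)+|x|^2-|y|^2,\qquad(x,y)\in\R^{n-3-j}\times\R^j,
\]
where $j=\max(n-2-|E(p)|,0)$. We call $j$ the \emph{index} of $p$.
\end{enumerate}
In both cases $p$ has a neighbourhood that carries a descent field and contains no other polygon with a balance.
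\end{theorem}

\begin{proof}
In each case we construct $V$ with $df_e(V)<0$ for $e\in E(q)$ at all nearby $q\neq p$. This excludes a balance at $q$. When $V(p)\neq0$ it also proves (i): in a flow box, the transverse coordinates together with $D$ define a continuous injection, which is a chart by invariance of domain.

If $p$ has no balance, separation gives a tangent vector on which all $df_e$, $e\in E(p)$, are negative, and any extension serves as $V$. Otherwise choose a balance $\lambda$ with maximal support $F$ and $\sum\lambda_e=1$. No convex combination of the $df_e$, $e\in E(p)\setminus F$, lies in the span of the $df_e$, $e\in F$. If one did, adding a large multiple of $\lambda$ would give a balance with larger support.

Suppose that $|F|\geq n-2$. By Lemma~\ref{lem:rank} the $df_e$, $e\in F$, span the cotangent space, so $F=E(p)$. In smooth coordinates $x$ centred at $p$, the positive balance gives $\max_e df_e(x)\geq c|x|$. Every chord that is a diameter at a nearby point $x$ thus has radial derivative at least $c/2$ there. Take $V=-x$. The map $x\mapsto(D-D(p))^{1/2}x/|x|$ is the required chart.

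Suppose that $|F|<n-2$. Put $H=\sum\lambda_ef_e$ and $x_e=f_e-H$ for $e\in F$. By Lemma~\ref{lem:rank}, $x=(x_e)$ is a submersion to the hyperplane $\sum\lambda_ex_e=0$. Complete it by coordinates $y\in\R^{n-2-|F|}$. By Lemma~\ref{lem:concave} and the Morse lemma with parameters, we may choose $y$ so that
\[
f_e=D(p)+x_e+Q(x)-|y|^2\qquad(e\in F),
\]
with $Q$ smooth and $Q(x)=O(|x|^2)$. Note that $N(x)=\max_{e\in F}x_e\geq c|x|$.

If $F=E(p)$, then $D=D(p)+N(x)+Q(x)-|y|^2$. Near $0$ the function $N+Q$ increases strictly along rays, so a radial change of $x$ gives (ii). Take $V=(-x,y)$.

If $F\neq E(p)$, let $a_e=\nabla_yf_e(p)$ for $e\in E(p)\setminus F$. The convex hull of these vectors misses $0$. Let $a$ be its point nearest to $0$, so that $\langle a_e,a\rangle>0$. For a constant $K$ put
\[
V=(-Kx,\ Ky-a).
\]
Then $df_e(V)<0$ near $p$ for $e\in E(p)\setminus F$. Suppose that $e\in F$ is a diameter at $(x,y)$. Then $x_e=N(x)$, and $f_{e'}\leq f_e$ for all $e'\in E(p)\setminus F$. Averaging these inequalities gives $\langle a,y\rangle\leq C(|x|+|y|^2)$, with $C$ independent of $K$. Therefore
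\[
df_e(V)\leq-KN(x)+O(K|x|^2)-2K|y|^2+2C(|x|+|y|^2).
\]
For large $K$ this is negative on a small punctured neighbourhood of $p$.
\end{proof}

\begin{corollary}\label{cor:max}
A polygon in $\M$ is a local maximiser of $L$ if and only if it has a horizon and at least $n-2$ diameters. Every local maximum is strict. For equal sides, this condition is equivalent to the two hypotheses of the criterion in \cite{aa}.
\end{corollary}

\begin{proof}
Only the last claim remains. On motions that preserve the sides, the positive multiplier identity of \cite{aa} is a positive balance. Conversely, a positive balance extends by side multipliers, and evaluation on a dilation shows that a positive multiple of it is that identity. Given the identity, a first order motion that keeps the sides equal and the diameters fixed also fixes the side length. The rigidity hypothesis then says that the $df_e$ span the cotangent space. By Lemma~\ref{lem:rank} this means $|E(p)|\geq n-2$.
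\end{proof}

\section{Passing Critical Levels}

The manifold $\M$ is not compact, so we must keep the descent away from flat vertices.

\begin{lemma}\label{lem:inward}
Suppose that the set $I$ of vertices of $p$ lying on no diameter is nonempty. Then some tangent vector satisfies $df_e<0$ for all $e\in E(p)$ and $d\tau_i>0$ for all $i\in I$.
\end{lemma}

\begin{proof}
Otherwise $\sum\lambda_e\,df_e=\sum_{i\in I}\mu_i\,d\tau_i$ with nonnegative coefficients, not all zero. By \eqref{eq:df}, there is an affine $A$ such that the convex function $\Psi=\Phi-A$ equals $-2\mu_i$ at $p_i$ for $i\in I$ and vanishes at the other vertices.

Take a maximal run of vertices of $I$, lying between $p_a$ and $p_b$. No diameter crosses the cap with vertices $p_a,\dots,p_b$. So $\Psi$ agrees on the cap with an affine function $\Psi_0$, and $\Psi_0\leq\Psi$ everywhere. This $\Psi_0$ vanishes on the line $p_ap_b$ and is nonpositive at every vertex. Since no side is a diameter, there are vertices strictly on both sides of that line. Hence $\Psi_0=0$, and $\Psi=0$ on the polygon. This forces $\mu=0$ and $\lambda=0$, a contradiction.
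\end{proof}

\begin{theorem}\label{thm:cells}
Under the hypotheses of Theorem~\ref{thm:morse}, there are finitely many critical polygons. Each set $\{D\leq c\}$ has the homotopy type of a complex with one $j$-cell for each critical polygon of index $j$ that it contains. Up to homotopy, $\M$ is obtained from it by attaching such a cell for each remaining critical polygon. In particular, the sum of $(-1)^j$ over all critical polygons is $1$.
\end{theorem}

\begin{proof}
Let $\eta=\min\ell_i/\sum\ell_i$, and let $\M_0$ be the compact set where $\min\tau_i\geq\eta$. If $p_i$ is an end of a diameter, its neighbours lie in the disc of radius $D$ about the other end. Hence $\tau_i\geq2\arcsin(\min_j\ell_j/2D)>\eta$. By Lemma~\ref{lem:rank}, the polygons with a balance lie in $\M_0$. They form a closed set, which is discrete by Theorem~\ref{thm:morse}, and hence finite.

Near polygons with $\min\tau_i\leq\eta$, extend the vector of Lemma~\ref{lem:inward}. Near the others, use the field of Theorem~\ref{thm:morse} on a neighbourhood where $\min\tau_i>\eta$. A partition of unity gives a descent field on $\M$ with $d\tau_i(V)>0$ whenever $\tau_i\leq\eta$. Its forward orbits stay in compact sets and enter $\M_0$, with continuous entry time. So $\{D\leq c\}$ deformation retracts onto the compact, forward invariant set $Y_c=\{D\leq c\}\cap\M_0$.

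Suppose that $[a,c)$ contains no critical value. After removal of the critical points of level $c$, the flow deformation retracts $Y_c$ onto $Y_a$. Near such a point, $Y_c$ is the cone $\{|x|\leq|y|\}$, whose base is homotopy equivalent to $S^{j-1}$. Restoring the point therefore attaches a $j$-cell. Finally, $Y_c$ is a deformation retract of $Y_{c'}$ for $c'$ slightly larger than $c$, because $D$ is a continuous semialgebraic function on a compact semialgebraic set. The last claim follows since $\M$ is contractible.
\end{proof}

\section{Equilateral Polygons and Examples}\label{sec:words}

From now on the sides are equal. Unless stated otherwise we scale to $D=1$, and write the side length as $\ell=2\sin(t/2)$. Reinhardt's bound gives $t\leq\pi/n$. We identify the plane with $\mathbb C$.

\subsection{Words}
A \emph{word} with $k$ gaps is a sequence of $k$ letters $0$ and $n-2k$ letters $\pm$. There are $W_{n,k}$ of them. If $E(p)$ is spanning, each diameter $e_1$ with tail $p_0$ yields a word. The word determines the labelled set $E(p)$, since the head of $e_1$ is $p_b$, where $b$ is the number of steps that move the tail.

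Let $z_r$ be the unit vector of $e_r$, with $z_1=1$. Let $\gamma_r$ be the angle from $z_r$ to $z_{r+1}$, and let $\zeta_r$ be the unit vector that bisects it. A single step of sign $\epsilon_r$ has $\gamma_r=t$ and side vector $\epsilon_r\ell\,\ii\zeta_r$. In a gap, the head and tail side vectors have equal length and differ by $z_{r+1}-z_r$. They are therefore $\ell\,\ii\zeta_re^{\ii\psi}$ and $-\ell\,\ii\zeta_re^{-\ii\psi}$, where $|\psi|<\pi/2$ and
\[
\gamma_r=2\arcsin(\ell\cos\psi).
\]
The four vertices form an isosceles trapezium whose parallel sides have lengths $\cos(\gamma_r/2)\pm\ell\sin\psi$. The larger length increases with $|\psi|$ and equals $1$ at $|\psi|=t/2$. Thus $|\psi|<t/2$ in a gap. The limiting values $\psi=-t/2$ and $\psi=t/2$ describe the switches $+-$ and $-+$. For both gaps and switches, if $o$ is the mean of the four vertices, the hinge is
\begin{equation}\label{eq:hinge}
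o+\tfrac12\cos(\gamma/2)\cot\psi\cdot\ii\zeta .
\end{equation}
Indexing the gaps by $j$, the angle sum and the closure of the polygon give
\begin{gather}
(n-2k)t+\sum_j2\arcsin(\ell\cos\psi_j)=\pi,\label{eq:angle}\\
\sum_{r\text{ single}}\epsilon_r\zeta_r+2\sum_j\sin\psi_j\cdot\ii\zeta_j=0.\label{eq:closure}
\end{gather}

\begin{lemma}\label{lem:build}
Given a word, every solution of \eqref{eq:angle} and \eqref{eq:closure} with $0<t\leq\pi/n$ and $|\psi_j|\leq t/2$ defines a strictly convex equilateral polygon of unit diameter. Its diameters form a chain with the given word, except that a gap with $|\psi_j|=t/2$ becomes a switch. The unoriented directions of sides in different steps are at least $t$ apart.
\end{lemma}

\begin{proof}
A gap has $\gamma_j\geq2t$. So the head side or reversed tail side of any step $r$ points between $\ii z_r$ and $\ii z_{r+1}$, at an angle of at least $t/2$ from both. This gives the last claim. The $n$ side vectors have distinct directions and sum to zero, so they are the sides of a strictly convex polygon $P$. The difference body $P-P$ is symmetric about $0$, and its boundary consists of these vectors and their negatives in order of direction. Its vertices are therefore the $\pm z_r$ and, for $\psi_j\neq0$, the points $\pm(\cos(\gamma_j/2)+\ell|\sin\psi_j|)\zeta_j$. The latter have norm at most $1$, with equality exactly when $|\psi_j|=t/2$.
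\end{proof}

\begin{lemma}\label{lem:level}
Let $2\leq k\leq n/2$. If $E(p)$ is spanning and has at most $k$ gaps, then $L(p)\geq L_{n,k}$.
\end{lemma}

\begin{proof}
Since $\arcsin\ell\geq t$, equation \eqref{eq:angle} implies $(n-2k)t+2k\arcsin\ell\geq\pi$. The left side increases with $\ell$. Now compare with \eqref{eq:level}.
\end{proof}

\subsection{Examples}
For even $n$, the line at infinity is a horizon of the regular $n$-gon. This polygon is therefore critical, with the largest possible index $n/2-2$. At the other extreme, criticality is automatic.

\begin{proposition}\label{prop:onegap}
Let $p$ be a strictly convex equilateral $n$-gon, $n\geq5$. If $E(p)$ is spanning and $|E(p)|\geq n-1$, then $p$ is a strict local maximiser of $L$.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:test} and Corollary~\ref{cor:max}. If there is no gap, or one gap with $\psi=0$, take $A=1$. Otherwise write the hinge of the gap as $o+\varrho v$ with $v=\pm\ii\zeta$ and $\varrho>0$. By \eqref{eq:hinge}, $4\varrho^2=(1-\ell^2\cos^2\psi)\cot^2\psi$, which decreases with $|\psi|$. Hence $\varrho>\varrho_0=\frac12\cos t\cot(t/2)$. Since $t\leq\pi/5$, we have $\varrho_0>3/(4t)>1$. So $A(x)=\varrho-\langle x-o,v\rangle$ is positive on the polygon.

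A switch has hinge $o'\pm\varrho_0\ii\zeta'$. Let $\Delta\in[2t,\pi/2]$ be the angle between the lines spanned by $\zeta$ and $\zeta'$. At most $\Delta/t-2$ single steps separate the gap from the switch, and each moves the midpoint of the diameter by $\ell/2$. Also, $o$ and $o'$ are within $\ell^2/4$ of the midpoints of their bounding diameters. Thus $|o'-o|\leq\Delta/2$, and the value of $A$ at the hinge exceeds
\[
\varrho_0(1-\cos\Delta)-\frac\Delta2\geq\frac{3\Delta^2}{\pi^2t}-\frac\Delta2>0 .\qedhere
\]
\end{proof}

The polygons $A_n$ of \cite{ba}, for all powers of two $n\geq16$, and the polygon $Z_{32}$ have spanning sets of $n-1$ diameters. All of them are therefore strict local maximisers.

\section{Enumeration of the Critical Polygons}\label{sec:count}

Fix $\varepsilon>0$ and let $2\leq k\leq(\frac12-\varepsilon)n$. Constants may depend on $\varepsilon$, and all estimates as $n\to\infty$ are uniform in $k$ and in the word. Let $\Disc$ be the closed unit disc.

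\subsection{The closure map}
Fix a word with $k$ gaps. For $u\in[-1,1]^k$ put $\psi_j=tu_j/2$. The left side of \eqref{eq:angle} increases with $t$, and the equation defines an analytic function $t(u)\leq\pi/n$. Let $\Gamma(u)$ be the left side of \eqref{eq:closure}. Marking values at $u=0$ by a superscript $0$, set
\[
S=\Gamma(0)=\sum_{r\text{ single}}\epsilon_r\zeta_r^0,\qquad v_j=\ii\zeta_j^0,\qquad Ru=\sum_ju_jv_j,\qquad G=RR^T .
\]
The vectors $\zeta^0_r$ and the $2\times2$ matrix $G$ depend only on the positions of the zeros, which we call the \emph{pattern}. A pattern is \emph{$\delta$-spread} if both eigenvalues of $G$ are at least $\delta k$.

The angle of a gap has the form $2t+t^3h(t,u_j)$ with $h$ analytic. Equation \eqref{eq:angle} therefore gives $t=\pi/n+O(kn^{-4})$ and $\partial_jt=O(n^{-4})$. It follows that $\partial_j\zeta_r=O(n^{-3})$ and $\zeta_r=\zeta_r^0+O(n^{-2})$, so
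\begin{equation}\label{eq:linear}
\partial_j\Gamma=\frac\pi nv_j+O(n^{-2}),\qquad\Gamma(u)=S+\frac\pi nRu+O(kn^{-2}).
\end{equation}
Let each zero occupy two of the positions $1,\dots,n$ and each sign one. Then a sign in position $s$ has
\begin{equation}\label{eq:positions}
\arg\zeta_r^0=\pi(s-\tfrac12)/n+O(n^{-2}).
\end{equation}

Call a word \emph{critical} if it belongs to a critical polygon. Call it \emph{rich} if every $\lfloor\sqrt n\rfloor$ consecutive letters contain both $+-$ and $-+$.

\begin{lemma}\label{lem:ellipse}
Fix $0<\delta<1$ and let $n$ be large. Every critical word has $|S|\leq2\pi k/n$. For a word with a $\delta$-spread pattern:
\begin{enumerate}[label=\textup{(\roman*)}]
\item if it is critical and rich, then $S\in(1+\delta)\frac\pi nG\Disc$;
\item if $S\in(1-\delta)\frac\pi nG\Disc$, then it is critical.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:linear}. Put the tail of $e_1$ at the origin. For every $u$, adding up the side vectors defines the heads, the tails and the centres $o_j(u)$ of the gaps. All of these are bounded. Write $A(x)=1-t\langle y,x\rangle$. By \eqref{eq:hinge}, the hinges of the switches are $t^{-1}(\pm\ii\zeta+O(1/n))$, with the sign determined by the kind of switch. The hinge of gap $j$ lies on $\{A=0\}$ exactly when
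\[
u_j=U_j(u,y):=\frac2t\arctan\frac{t\cos(\gamma_j/2)\langle y,\ii\zeta_j\rangle}{2A(o_j)} .
\]
For bounded $y$ we have $U_j=\langle y,v_j\rangle+O(1/n)$. So, whenever $U$ lies in the cube,
\begin{equation}\label{eq:Gy}
\frac n\pi G^{-1}\Gamma(U)=\frac n\pi G^{-1}S+y+O\Bigl(\frac1{\delta n}\Bigr).
\end{equation}

In (i), let $\{A=0\}$ be a horizon. The directions of the switch hinges are $O(n^{-1/2})$-dense in the circle, so Lemma~\ref{lem:test} forces $|y|\leq1+o(1)$. As $U=u$ and $\Gamma(u)=0$, the claim follows from \eqref{eq:Gy}.

In (ii), \eqref{eq:Gy} shows that the continuous map
\[
(u,y)\longmapsto\Bigl(U(u,y),\ y-\frac n\pi G^{-1}\Gamma(U(u,y))\Bigr)
\]
sends $[-1,1]^k\times(1-\delta/2)\Disc$ into its interior. At a Brouwer fixed point $U=u$ and $\Gamma(u)=0$. Lemma~\ref{lem:build} gives a polygon with the prescribed word. Since $|y|\leq1-\delta/2$, the function $A$ is positive on this polygon and at every switch hinge. By Lemma~\ref{lem:test}, $\{A=0\}$ is a horizon.
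\end{proof}

\subsection{A local limit theorem}
Put $\Sigma=\sum_{r\text{ single}}\zeta_r^0(\zeta_r^0)^T$. There are at least $2\varepsilon n$ terms, so by \eqref{eq:positions} both eigenvalues of $\Sigma$ lie between $cn$ and $n$.

\begin{lemma}\label{lem:llt}
Fix $\delta>0$. Given a pattern, choose the signs independently and uniformly. Then
\[
\Prob(S\in T\Disc)=(1+o(1))\frac{|\det T|}{2\sqrt{\det\Sigma}},
\]
uniformly over patterns and over matrices $T$ with singular values in $[\delta/n,4]$.
\end{lemma}

\begin{proof}
The characteristic function of $S$ is $\chi(\xi)=\prod\cos\langle\xi,\zeta_r^0\rangle$. For $|\xi|\leq1$ we have $|\chi(\xi)|\leq e^{-\langle\xi,\Sigma\xi\rangle/2}$. Also $\chi(\Sigma^{-1/2}\xi)\to e^{-|\xi|^2/2}$ locally uniformly. We claim that
\begin{equation}\label{eq:decay}
|\chi(\xi)|\leq e^{-cn}\qquad(1\leq|\xi|\leq n^{6/5}).
\end{equation}

Van der Corput's estimate \cite[Theorem~2.2]{gk} says that if $\mu\leq|f''|\leq\alpha\mu$ on an interval $I$, then $\sum_{s\in I}e^{2\pi\ii f(s)}=O(\alpha|I|\mu^{1/2}+\mu^{-1/2})$. For $\rho\geq1$ and any $\varphi$, apply it where $|\cos(\pi s/n-\varphi)|\geq\rho^{-1/3}$ and bound the other terms trivially. This gives
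\[
\sum_{s=1}^ne^{\ii\rho\cos(\pi s/n-\varphi)}=O(n\rho^{-1/3}+\rho^{2/3}).
\]
Let $x_s=|\xi|\cos(\pi s/n-\varphi)$ and fix an integer $J$. By positivity of the Fej\'er kernel, the number of $s$ with $\operatorname{dist}(x_s,\pi\Z)\leq1/J$ is at most
\[
\frac CJ\sum_{h=0}^J\Bigl|\sum_{s=1}^ne^{2\ii hx_s}\Bigr|\leq C'nJ^{-1/3}+o(n).
\]
For a suitable $J$ this is less than $\varepsilon n$. By \eqref{eq:positions}, at least $\varepsilon n$ factors of $\chi$ then have modulus at most $\cos\frac1{2J}$. This proves \eqref{eq:decay}.

Let $g$ be a continuous integrable function with compactly supported Fourier transform. Then $\hat g(T^T\xi)$ is supported in $|\xi|=O(n/\delta)$. Fourier inversion and the bounds above give
\[
\Ex\,g(T^{-1}S)=\frac{|\det T|}{4\pi^2}\int\hat g(T^T\xi)\chi(\xi)\,d\xi=\frac{|\det T|}{2\pi\sqrt{\det\Sigma}}\Bigl(\int g+o(1)\Bigr).
\]
Finally, the indicator of $\Disc$ lies between two such functions with integrals arbitrarily close to $\pi$. To obtain them, convolve the indicators of slightly larger and smaller discs with a narrow nonnegative Schwartz kernel of compact spectrum. Then add or subtract a small multiple of a fixed function of compact spectrum comparable to $(1+|x|)^{-3}$.
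\end{proof}

\begin{lemma}\label{lem:patterns}
For a uniformly random word with $k$ gaps:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Ex\det G=(1+o(1))k(k-1)/4$;
\item the pattern fails to be $\delta$-spread with probability $O(\sqrt\delta)+o(1)$;
\item $2\sqrt{\det\Sigma}/(n-2k)\to1$ in probability;
\item the word fails to be rich with probability $O(e^{-c\sqrt n})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose two distinct gaps at random and condition on their letter numbers. The number of zeros before letter $r$ has mean $rk/(n-k)+O(1)$ and variance at most $k$. So $\arg\zeta_r^0=\pi r/(n-k)+O(n^{-1/2})$ in $L^2$. The arguments of the two gaps therefore converge in law to independent uniform variables on $[0,\pi]$.

Write $\varphi_j=\arg\zeta_j^0$. Then $\det G=\sum_{i<j}\sin^2(\varphi_i-\varphi_j)$, which gives (i). If the pattern is not $\delta$-spread, then $\det G<\delta k^2$, so at least half of these terms are below $8\delta$. A random term is below $8\delta$ with probability $O(\sqrt\delta)+o(1)$, which gives (ii).

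Put $Z=\sum_je^{2\ii\varphi_j}$, so that $\Ex|Z|^2=k+o(k^2)=o(n^2)$. The $n$th roots of unity sum to zero, so \eqref{eq:positions} yields $4\det\Sigma=(n-2k)^2-|2Z+O(1)|^2$. This gives (iii).

For (iv), expose disjoint pairs of consecutive letters in a window one at a time. Each pair equals $+-$ with conditional probability bounded below, and likewise $-+$. Now sum over the windows.
\end{proof}

\subsection{The count}

\begin{theorem}\label{thm:count}
Let $N_{n,k}$ be the number of labelled critical equilateral $n$-gons with $n-k$ diameters. For $k\geq2$ these have index $k-2$. For fixed $\varepsilon>0$, uniformly in $2\leq k\leq(\frac12-\varepsilon)n$,
\[
N_{n,k}=(1+o(1))\,\frac{\pi^2k(k-1)}{8n(n-k)(n-2k)}\;2^{n-2k}\binom{n-k}{k}.
\]
The total number of critical polygons is
\[
(1+o(1))\,\frac{\sqrt2\,\pi^2}{64\,n}\,(1+\sqrt2)^{n-2},
\]
and all but a vanishing proportion have index $\bigl(\frac{2-\sqrt2}4+o(1)\bigr)n$.
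\end{theorem}

\begin{proof}
Choose a random word with $k$ gaps, condition on its pattern, and apply Lemma~\ref{lem:llt} to the sets in Lemma~\ref{lem:ellipse}. By Lemma~\ref{lem:patterns}, patterns that are not $\delta$-spread contribute at most $(O(\sqrt\delta)+o(1))k^2/n^3$ to the probability of being critical. Words that are not rich contribute $o(n^{-3})$. Letting $n\to\infty$ and then $\delta\to0$, we obtain
\[
\Prob(\text{the word is critical})\sim\frac{\pi^2}{n^2}\,\Ex\frac{\det G}{2\sqrt{\det\Sigma}}\sim\frac{\pi^2k(k-1)}{4n^2(n-2k)} .
\]
By Lemma~\ref{lem:concave}, critical words correspond bijectively to critical polygons with a chosen diameter having tail $p_0$. Each polygon has $2(n-k)$ oriented diameters. By cyclic relabelling, there are thus $2(n-k)N_{n,k}/n$ critical words. This gives the first formula.

The sums $\sum_kW_{n,k}$ satisfy $a_n=2a_{n-1}+a_{n-2}$ with $a_0=1$ and $a_1=2$, so they are asymptotic to $(1+\sqrt2)^{n+1}/(2\sqrt2)$. Moreover,
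\[
\frac{W_{n,k+1}}{W_{n,k}}=\frac{(n-2k)(n-2k-1)}{4(k+1)(n-k)} .
\]
Hence all but an exponentially small part of the sum comes from $k/n$ in any fixed neighbourhood of $\kappa=(2-\sqrt2)/4$. Lemma~\ref{lem:concave} gives $N_{n,k}\leq W_{n,k}$ for every $k\geq0$, so the other $k$ are negligible. The total is therefore asymptotic to
\[
\frac{\pi^2\kappa^2}{8n(1-\kappa)(1-2\kappa)}\cdot\frac{(1+\sqrt2)^{n+1}}{2\sqrt2},
\]
which is the stated value.
\end{proof}

\section{Topology of the Superlevel Sets}

The number of critical points bounds the Betti numbers only from above. For a lower bound we construct cycles and cocycles directly. We keep the notation and the range of $k$ from Section~\ref{sec:count}, and use coefficients in $\Z_2$. In this section polygons are scaled to the fixed side length $\ell=L_{n,k}/n=2\sin(t^0/2)$, so that $X=X_{n,k}$ is the set $\{D\leq1\}$.

Choose $\delta>0$ so that, for large $n$, at least half of the patterns are $\delta$-spread. Then choose $\rho>0$ small in terms of $\delta$, and $\eta>0$ small in terms of both. Let $\mathcal W$ be the set of rich words with $k$ gaps, a $\delta$-spread pattern and $|S|\leq\eta/n$. By Lemmas~\ref{lem:llt} and~\ref{lem:patterns},
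\begin{equation}\label{eq:many}
|\mathcal W|\geq cn^{-3}W_{n,k}.
\end{equation}

Let $w\in\mathcal W$. Consider the map $y\mapsto y-\frac n\pi G^{-1}\Gamma(R^Ty)$ on the convex set $\{y:R^Ty\in[-1,1]^k\}$, which contains $\Disc$. By \eqref{eq:linear} its derivative is $O(1/(\delta n))$, and it moves $0$ by at most $\eta/(\pi\delta k)$. So it has exactly one fixed point, of norm at most $\eta/(\delta k)$. Thus $\Gamma$ has exactly one zero $u^w$ in $\im R^T\cap[-1,1]^k$. This zero satisfies $\sum|u_j^w|\leq\eta/\delta$, and there $d\Gamma$ is invertible on $\im R^T$. Let $p^w\in X$ be the corresponding polygon.

\subsection{Cocycles}
The diameters of $p^w$ are pairs of labels, and they form a chain of pairwise meeting diagonals in every $q\in X$. Let $z_r(q)$ be the vectors of these diagonals, and put
\[
\sigma_r=1-|z_r(q)|\geq0,\qquad\sigma=\sum_{r=1}^{n-k}\sigma_r .
\]
Let $\psi_j(q)$ be half the signed angle from the reversed tail side to the head side of gap $j$. With the Euclidean norm on $\R^k$, define
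\[
\mathcal U_w=\{q\in X:\ n^2(\sigma+\|\psi\|^2)<\rho^2\},\qquad K_w=\{q\in\mathcal U_w:\ \psi\in\im R^T\}.
\]

\begin{lemma}\label{lem:closed}
The set $K_w$ contains $p^w$ and is closed in $X$. For $q\in\mathcal U_w$, after a rotation, the head side or reversed tail side of each step $r$ points within $O(\rho/n)$ of $\ii\zeta_r^0$.
\end{lemma}

\begin{proof}
We have $t(u^w)-t^0=O(\eta/(\delta n^4))$, so $1-D(p^w)=O(\eta/(\delta n^3))$. At $p^w$, therefore, $n^2(\sigma+\|\psi\|^2)=O(\eta/\delta)$, and $p^w\in K_w$.

Let $q\in\mathcal U_w$. The length $d_r=|z_{r+1}-z_r|$ is $\ell$ for a single step and $2\ell\cos\psi_j$ for a gap. The angle $\gamma_r$ from $z_r$ to $z_{r+1}$ satisfies
\[
4(1-\sigma_r)(1-\sigma_{r+1})\sin^2\frac{\gamma_r}2=d_r^2-(\sigma_r-\sigma_{r+1})^2 .
\]
Here $(\sigma_r-\sigma_{r+1})^2/d_r^2=O(\rho^2)(\sigma_r+\sigma_{r+1})$. For small $\rho$, it follows that $\gamma_r-2\arcsin(d_r/2)$ lies between two positive constant multiples of $(\sigma_r+\sigma_{r+1})/n$. Also, $\gamma_r^0-2\arcsin(d_r/2)$ is zero for a single step and comparable to $\psi_j^2/n$ for a gap. Since $\sum\gamma_r=\sum\gamma_r^0=\pi$, we obtain
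\[
\sigma=O(\|\psi\|^2),\qquad\sum_r|\gamma_r-\gamma_r^0|=O(\|\psi\|^2/n).
\]
Rotate so that $z_1>0$, and write $z_{r+1}-z_r=d_r\ii\tilde\zeta_r$. The unit vector $\tilde\zeta_r$ differs from the bisector of $z_r$ and $z_{r+1}$ by $O(n|\sigma_r-\sigma_{r+1}|)$. Hence $\sum_r|\tilde\zeta_r-\zeta_r^0|=O(n\|\psi\|^2)$, which gives the claim on directions.

The closure of $q$ is \eqref{eq:closure} with $\tilde\zeta$ in place of $\zeta$. Therefore
\[
S+2R\psi=O(n\|\psi\|^2)=O(\rho\|\psi\|).
\]
If $\psi\in\im R^T$, then $|R\psi|\geq\sqrt\delta\,\|\psi\|$. For small $\rho$ we conclude that $\|\psi\|\leq|S|/\sqrt\delta$. On $K_w$ this gives $n^2(\sigma+\|\psi\|^2)=O(\eta^2/\delta)\leq\rho^2/2$, so $K_w$ is closed.
\end{proof}

Let $\Pi$ be the orthogonal projection onto $\ker R\cong\R^{k-2}$. Pull back the generator of $H^{k-2}(\ker R,\ker R\setminus0)$ by $\Pi\psi$. By Lemma~\ref{lem:closed} and excision, we obtain a class in
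\[
H^{k-2}(\mathcal U_w,\mathcal U_w\setminus K_w)\cong H^{k-2}(X,X\setminus K_w).
\]
Let $\alpha_w$ be its image in $H^{k-2}(X)$.

\subsection{Cycles}

\begin{lemma}\label{lem:cycle}
For each $w\in\mathcal W$ there is $\beta_w\in H_{k-2}(X)$ such that $\langle\alpha_w,\beta_w\rangle=1$, and $\langle\alpha_{w'},\beta_w\rangle\neq0$ for at most $2n^2$ words $w'\in\mathcal W$.
\end{lemma}

\begin{proof}
Replace one switch of $w$ by a letter $0$. The new word has a closure map $\Gamma^+$ on $[-1,1]^{k+1}$, whose restriction to one facet is the closure map of $w$. Let $Z$ be the zero set of $\Gamma^+$ on the boundary sphere $S^k$ of the cube. Each point of $Z$ gives a polygon with at most $k$ gaps. By Lemmas~\ref{lem:build} and~\ref{lem:level}, this defines a continuous map $Z\to X$.

The pair $(S^k,Z)$ is semianalytic, hence triangulable, and duality gives $H^2(S^k,S^k\setminus Z)\cong H_{k-2}(Z)$. Pull back the generator of $H^2(\R^2,\R^2\setminus0)$ by $\Gamma^+$. The dual class restricts to the local fundamental class of $Z$ at every regular zero inside a facet. Let $\beta_w$ be its image in $H_{k-2}(X)$.

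Suppose that a polygon $q$ coming from $Z$ lies in $K_{w'}$. The two sides of each gap of $w'$ are within $2\rho/n$ of parallel. By the last claim of Lemma~\ref{lem:build}, they form a gap of $E(q)$. As $E(q)$ has at most $k$ gaps, the two chains have the same gaps. By Lemmas~\ref{lem:build} and~\ref{lem:closed}, both chains traverse the sides in order of direction, so $E(q)=E(p^{w'})$.

In particular $q$ comes from the interior of a facet. The $2k+2$ open facets give $2k+2$ different sets of diameters, and each set has at most $n$ words. This proves the second claim. It also shows that the preimage of $K_w$ in $Z$ is the single point $u^w$ in the facet of $w$. There the derivative of $(\Gamma,\Pi)$ is invertible. So $Z$ is smooth at $u^w$, and $\Pi u$ is a local coordinate system on it. Since $\Pi\psi$ is a positive multiple of $\Pi u$, the pairing is $1$.
\end{proof}

\begin{theorem}\label{thm:topology}
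Consider labelled strictly convex equilateral $n$-gons of unit diameter, modulo orientation preserving motions.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $3\leq k\leq n/2$ and $a\leq L_{n,k}$, the space $\{L\geq a\}$ is $(k-3)$-connected. In particular, for $n\geq6$ the space $X_{n,3}$ is path connected and contains every local maximiser.
\item For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all sufficiently large $n$ and all $2\leq k\leq(\frac12-\varepsilon)n$,
\[
c_\varepsilon n^{-5}\,W_{n,k}\leq\dim H_{k-2}(X_{n,k};\Z_2)\leq2W_{n,k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:level}, a critical polygon with $L<L_{n,k}$ has at least $k+1$ gaps, and hence index at least $k-1$. By Theorem~\ref{thm:cells}, the contractible space $\M$ arises from $\{L\geq a\}$ by attaching cells of dimension at least $k-1$. This proves (i).

The Betti number in (ii) is at most the number of critical polygons of index $k-2$. That number is at most $W_{n,k}$ for $k\geq3$. For $k=2$ it is at most $W_{n,0}+W_{n,1}+W_{n,2}\leq2W_{n,2}$.

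For the lower bound, consider the matrix $(\langle\alpha_{w'},\beta_w\rangle)_{w,w'\in\mathcal W}$. By Lemma~\ref{lem:cycle}, no column is zero and every row has at most $2n^2$ nonzero entries. A set of rows spanning the row space must have a nonzero entry in every column. So the rank is at least $|\mathcal W|/(2n^2)$, and \eqref{eq:many} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{akrout} H.~Akrout, \emph{Singularit\'es topologiques des systoles g\'en\'eralis\'ees}, Topology \textbf{42} (2003), 291--308.
\bibitem{ash} A.~Ash, \emph{On eutactic forms}, Canad. J. Math. \textbf{29} (1977), 1040--1054.
\bibitem{ahmp} C.~Audet, P.~Hansen, F.~Messine and S.~Perron, \emph{The minimum diameter octagon with unit-length sides: Vincze's wife's octagon is suboptimal}, J. Combin. Theory Ser. A \textbf{108} (2004), 63--75.
\bibitem{aa} J.~Ayala Hoffmann and T.~Ayala Coppola, \emph{First order geometry of equilateral small polygons}, arXiv:2611.23066 (2026).
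\bibitem{ba} C.~Bingane and C.~Audet, \emph{Tight bounds on the maximal perimeter of convex equilateral small polygons}, Arch. Math. (2022); arXiv:2105.10618.
\bibitem{connelly} R.~Connelly, \emph{Rigidity and energy}, Invent. Math. \textbf{66} (1982), 11--33.
\bibitem{cw} R.~Connelly and W.~Whiteley, \emph{Second-order rigidity and prestress stability for tensegrity frameworks}, SIAM J. Discrete Math. \textbf{9} (1996), 453--491.
\bibitem{gk} S.~W.~Graham and G.~Kolesnik, \emph{Van der Corput's Method of Exponential Sums}, Cambridge University Press, 1991.
\bibitem{gl} J.~Guo and Y.~Luo, \emph{Reinhardt's maximum-perimeter polygon problem for $n=16$, $32$, and $64$}, arXiv:2608.08001 (2026).
\bibitem{km} M.~Kapovich and J.~Millson, \emph{On the moduli space of polygons in the Euclidean plane}, J. Differential Geom. \textbf{42} (1995), 133--164.
\bibitem{katz} M.~Katz, \emph{Diameter-extremal subsets of spheres}, Discrete Comput. Geom. \textbf{4} (1989), 117--137.
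\bibitem{mossinghoff} M.~J.~Mossinghoff, \emph{An isodiametric problem for equilateral polygons}, Contemp. Math. \textbf{457} (2008), 237--252.
\bibitem{mp} B.~Mulansky and A.~Potschka, \emph{A zonogon approach for computing small polygons of maximum perimeter}, arXiv:2404.01841 (2024).
\bibitem{panina} G.~Panina, \emph{Moduli space of planar polygonal linkage: a combinatorial description}, arXiv:1209.3241.
\bibitem{paninaarea} G.~Panina, \emph{Oriented area is a perfect Morse function}, arXiv:1611.04265.
\bibitem{reinhardt} K.~Reinhardt, \emph{Extremale Polygone gegebenen Durchmessers}, Jahresber. Deutsch. Math.-Verein. \textbf{31} (1922), 251--270.
\bibitem{vincze} S.~Vincze, \emph{On a geometrical extremum problem}, Acta Sci. Math. (Szeged) \textbf{12} (1950), 136--142.
\end{thebibliography}

\end{document}
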